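\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{\indent Theorem}
\newtheorem{lemma}{\indent Lemma}
\newtheorem{corollary}{\indent Corollary}
\newtheorem{prop}{\indent Proposition}
\newtheorem{assumption}{\indent Assumption}
\theoremstyle{definition}
\newtheorem{remark}{\indent Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\LG}{\boldsymbol{L}_{\mathcal{G}}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}

\begin{document}

\title{A Short Proof of Linear Convergence for Quantized Primal-Dual Network Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the quantized distributed primal-dual (QDPD) algorithm of Chen, Liang, Li and Cheng, in which agents minimize a sum of convex functions over channels of finite bandwidth. We give a short proof of their main theorem, that under metric subregularity all agents converge to an exact minimizer at a linear rate. The proof rests on one quadratic inequality and one bound on the speed between two samples. The algorithm, the assumptions and the rate are unchanged. The original tuning formulas, which turn out not to be real-valued for any nonconstant cost, are replaced by conditions that can always be met. In particular, the sampling period depends only on the smoothness constant and the largest Laplacian eigenvalue. An example shows that the tuning must also reflect the region on which subregularity holds.
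\end{abstract}

\section{Introduction}
In network optimization, each agent knows one term of a global cost and has to find a minimizer by exchanging messages with its neighbors. A standard method is the continuous-time primal-dual flow~\cite{wangelia}. Flows of this type converge exponentially for strongly convex costs~\cite{kia,quli}. Liang \textit{et al.} replaced strong convexity by metric subregularity of the primal-dual map~\cite{liang}, and Yi \textit{et al.} replaced it by a restricted secant inequality~\cite{yi}.

Over a digital channel the messages must be quantized. Exact convergence can be retained by shrinking the range of the quantizer, provided that the state never escapes this range~\cite{brockett,lifu}. General results of this kind are available for discrete-time iterations that are already known to converge linearly~\cite{magnusson,michelusi}. Other discrete-time schemes have been analyzed under Polyak--{\L}ojasiewicz or restricted secant conditions~\cite{xu,sarkar}. For the sampled continuous-time flow, Chen \textit{et al.} introduced the quantized distributed primal-dual (QDPD) algorithm, and their main theorem gives its linear convergence under metric subregularity~\cite[Theorem~1]{chen}, \cite{chenTAC}.\footnote{Equation numbers and all comments on proofs and constants refer to the arXiv version~\cite{chen}. We have not examined the text of the journal version~\cite{chenTAC}.} Theirs is the only proof of this theorem that we know. In it, the bound on the Lyapunov function and the bound on the communication error each presuppose the other. The loop is closed by a four-step induction on three inequalities, using matrix exponential estimates and a continuation argument.

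In this paper, we prove the theorem without that loop. We make three contributions.
\begin{itemize}
\item We show, by completing a square, that a weighted distance to any equilibrium decreases at a rate given by the squared KKT residual, up to the squared communication error. We then bound the error by the same residual at the same instant. Together, these give a scalar differential inequality from which the theorem follows.

\item We obtain the rate of~\cite{chen} under the assumptions of~\cite{chen}, for every sampling period up to an explicit threshold and every initial quantization step. Subregularity is used only near the equilibria, where it is assumed, whereas~\cite{chen} applies it along the whole trajectory.

\item Our parameter conditions can always be satisfied. They necessarily differ from the formulas in~\cite[(9)--(11)]{chen}, which we show to contain square roots of negative numbers whenever the global cost is nonconstant.
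\end{itemize}

Several of the ideas are borrowed. Our weight matrix has the form used by Qu and Li~\cite{quli} for strongly convex costs; here cocoercivity and the consensus penalty do the work of strong convexity. Cocoercivity also underlies the short primal-dual analysis in~\cite{alghunaim}. Dissipating the residual and then invoking subregularity is the strategy of~\cite{liang,chen}. Absorbing a sampling error into the dissipation is familiar from~\cite{tabuada}, and proving nonsaturation by induction from~\cite{lifu}.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:main} recalls the algorithm and contains the whole convergence proof. Section~\ref{sec:example} gives an example, and Section~\ref{sec:conclusion} concludes. The Appendix concerns the original tuning formulas and is not used in the proof.

\textit{Notations:} We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\infty$ for the maximum norm, and $\|v\|_P=(v^\top Pv)^{1/2}$ for positive definite $P$. Further, $[u;v]$ is a stacked column, $1_N$ is the all-ones vector, $d(v,S)$ is the Euclidean distance from $v$ to a set $S$, and $\dagger$ denotes the pseudoinverse.

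\section{Problem Formulation}\label{sec:problem}
A network of $N\ge2$ agents is to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}f(x),\qquad f(x)=\sum_{i=1}^Nf_i(x),
\end{equation}
where only agent $i$ knows $f_i$. Let $X^*$ be the set of minimizers. We use the three assumptions of~\cite{chen}.

\begin{assumption}
Every $f_i$ is convex and has an $m_{f_i}$-Lipschitz gradient, with $m_{f_i}>0$. We put $m_f=\sum_im_{f_i}$.
\end{assumption}

The agents communicate over a connected, undirected, unweighted graph $\mathcal G$, in which agent $i$ has neighbor set $\mathcal N_i$. The Laplacian $L_{\mathcal G}$ has eigenvalues $0=\sigma_1<\sigma_2\le\dots\le\sigma_N\le N$, and $\LG=L_{\mathcal G}\otimes I_n$. Agent $i$ holds $x_i,\lambda_i\in\R^n$. Write $\bx=[x_1;\dots;x_N]$, $\bl=[\lambda_1;\dots;\lambda_N]$, $\bz=[\bx;\bl]$ and $\bff(\bx)=\sum_if_i(x_i)$. The KKT residual is $\bF(\bz)=\bG(\bz)+B\bz$, where
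\begin{equation*}
\bG(\bz)=\begin{bmatrix}\nabla\bff(\bx)\\0\end{bmatrix},\qquad
B=\begin{bmatrix}\LG&\LG\\-\LG&0\end{bmatrix}.
\end{equation*}
The map $\bG$ is $m_f$-Lipschitz and $\|B\|\le2\sigma_N$. Let $Z^*$ be the closed set of zeros of $\bF$.

\begin{assumption}
There are $\kappa>0$ and an open set $C\supset Z^*$ such that
\begin{equation}\label{eq:subreg}
d(\bz,Z^*)\le\kappa\|\bF(\bz)\|,\qquad\bz\in C.
\end{equation}
\end{assumption}

\begin{assumption}
Some $x^*\in X^*$ has $\|x^*\|_\infty\le M_1$ and $\|\nabla f_i(x^*)\|_\infty\le M_2$ for all $i$.
\end{assumption}

\begin{remark}\label{rem:kkt}
If $\bz\in Z^*$, the second block of $\bF$ gives $\bx=1_N\otimes y$ for some $y$. Summing the first block over the agents gives $\nabla f(y)=0$, so $y\in X^*$. Conversely, for $y\in\R^n$ let $\zeta(y)=[1_N\otimes y;\,-\LG^\dagger\nabla\bff(1_N\otimes y)]$. Since $I-\LG\LG^\dagger$ averages over the agents,
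\begin{equation}\label{eq:lift}
\bF(\zeta(y))=\tfrac1N[1_N\otimes\nabla f(y);\,0].
\end{equation}
Thus $\bz^\circ=\zeta(x^*)\in Z^*$, and $\|\bz^\circ\|\le\sqrt{Nn}\,(M_1+M_2/\sigma_2)$.
\end{remark}

\section{Main Result}\label{sec:main}
We describe the algorithm and its parameters in Subsection~\ref{sub:alg}, prove convergence in Subsection~\ref{sub:conv}, and deduce the bandwidth requirement in Subsection~\ref{sub:band}.

\subsection{The QDPD Algorithm}\label{sub:alg}
The algorithm of~\cite{chen} has a sampling period $T$, quantization steps $l(k)$ and $L+1$ levels. It alternates two steps.

\textbf{1. Quantized Communication Step.}
At time $kT$, each agent rounds each coordinate of its state to a nearest point of the grid
\[
\{c+(p-L/2)\,l(k):\ p=0,\dots,L\},
\]
with a common rule for ties. Here $c$ is the previous quantized value of that coordinate, and $c=0$ if $k=0$. The agent sends the index $p$, from which its neighbors recover the rounded value. Stack the rounded values $q_i^x,q_i^\lambda$ into $\bq_k$ in the same order as $\bz$, and put $\bq_{-1}=0$. The quantizer is \emph{unsaturated} at step $k$ if
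\begin{equation}\label{eq:unsat}
\|\bz(kT)-\bq_{k-1}\|_\infty\le Ll(k)/2.
\end{equation}
In that case, with $\varepsilon_k=\sqrt{Nn/2}\;l(k)$,
\begin{equation}\label{eq:round}
\|\bz(kT)-\bq_k\|_\infty\le l(k)/2,\qquad\|\bz(kT)-\bq_k\|\le\varepsilon_k.
\end{equation}

\textbf{2. State Update Step.}
On $J_k=[kT,(k+1)T]$ the quantized values are held fixed, and
\begin{align*}
\dot x_i&=-\nabla f_i(x_i)-\sum_{j\in\mathcal N_i}(q_i^x-q_j^x)-\sum_{j\in\mathcal N_i}(q_i^\lambda-q_j^\lambda),\\
\dot\lambda_i&=\sum_{j\in\mathcal N_i}(q_i^x-q_j^x).
\end{align*}
This is the system~\cite[(12)]{chen}. With $\be(t)=\bz(t)-\bq_k$, it reads
\begin{equation}\label{eq:flow}
\dot\bz=-\bG(\bz)-B\bq_k=B\be-\bF(\bz).
\end{equation}
Because $\bG$ is Lipschitz, it has a unique $C^1$ solution on $J_k$.

We allow any initial state, including the dual initialization of~\cite{chen}, and let $M\ge\|\bz(0)\|_\infty$. Fix $\beta\in(0,1)$ and put
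\begin{equation*}
K=m_f+6\sigma_N,\quad\mu=\frac1{\kappa^2K},\quad\eta=\beta\mu,\quad\gamma=e^{\eta/2}.
\end{equation*}
These are the $\eta$ and $\gamma$ of~\cite{chen}. We choose the parameters as follows.

i) The sampling period satisfies
\begin{equation}\label{eq:T}
0<T\le\frac1{6K}.
\end{equation}

ii) The steps are $l(k)=l(0)\gamma^{-kT}$, with any $l(0)>0$.

iii) The integer $L$ satisfies
\begin{equation}\label{eq:L}
L\ge\max\Big\{\frac{2M}{l(0)},\ \gamma^T\Big(1+\frac{2AT}{l(0)}\Big)\Big\},
\end{equation}
where the constant $A$, which will bound the speed, is given by
\begin{align*}
M_0&=\sqrt{2Nn}\,M+\sqrt{Nn}\,(M_1+M_2/\sigma_2),\\
W&=18K\varepsilon_0^2e^{\eta T},\qquad R=\Big(M_0^2+\frac{W}{(1-\beta)\eta}\Big)^{1/2},\\
\delta&=\inf\{\|\bF(\bz)\|:\ \|\bz\|\le3R,\ \bz\notin C\},\\
\tau&=KR^2/\delta^2,\qquad A=\tfrac65K\big(Re^{\mu\tau/2}+\varepsilon_0\big).
\end{align*}
The infimum is over a compact set on which $\bF$ does not vanish, so $\delta>0$. If that set is empty, then $\delta=\infty$ and $\tau=0$. None of these constants involves $L$, so \eqref{eq:L} can always be met.

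\subsection{Convergence Analysis}\label{sub:conv}
We measure distances with the matrix
\begin{equation*}
P=\frac1K\begin{bmatrix}(m_f+4\sigma_N)I&2\LG\\2\LG&(m_f+4\sigma_N)I\end{bmatrix}.
\end{equation*}
Its eigenvalues are $(m_f+4\sigma_N\pm2\sigma_i)/K$, so $\frac13I\preceq P\preceq I$. The one result that we quote is cocoercivity~\cite[Theorem~2.1.5]{nesterov}: if $g$ is convex with an $m$-Lipschitz gradient, then
\[
\|\nabla g(x)-\nabla g(y)\|^2\le m\,(x-y)^\top(\nabla g(x)-\nabla g(y)).
\]

\begin{lemma}\label{lem:square}
Under Assumption 1, for all $\bz,\be\in\R^{2Nn}$ and $\bz^*\in Z^*$, we have $\|\bF(\bz)\|\le K\|\bz-\bz^*\|_P$ and
\begin{equation}\label{eq:iss}
2(\bz-\bz^*)^\top P(B\be-\bF(\bz))\le-\frac{3\|\bF(\bz)\|^2}{2K}+6K\|\be\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Write $\tilde\bz=\bz-\bz^*=[\tilde\bx;\tilde\bl]$ and
\[
a=\LG\tilde\bx,\quad b=\LG\tilde\bl,\quad u=\nabla\bff(\bx)-\nabla\bff(\bx^*)+a.
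\]
Then $\bF(\bz)=[u+b;-a]$ and $\tilde\bz^\top\bF(\bz)=\tilde\bx^\top u$. Cocoercivity for $\bff(\bx)+\frac12\bx^\top\LG\bx$ and convexity of $\bff$ give, respectively,
\begin{align*}
(m_f+\sigma_N)\,\tilde\bx^\top u&\ge\|u\|^2,\\
\sigma_N\,\tilde\bx^\top u&\ge\sigma_N\,\tilde\bx^\top\LG\tilde\bx\ge\|a\|^2.
\end{align*}
Using the first inequality once and the second three times,
\begin{align}
K\tilde\bz^\top P\bF(\bz)&=(m_f+4\sigma_N)\tilde\bx^\top u+2b^\top(u+b)-2\|a\|^2\nonumber\\
&\ge\|u+b\|^2+\|a\|^2+\|b\|^2=:S.\label{eq:square}
\end{align}
Hence $\|\bF(\bz)\|^2\le S\le K\|\tilde\bz\|_P\|\bF(\bz)\|$, which is the first claim.

For $\be=[\be_x;\be_\lambda]$, we have $B\be=(I_2\otimes\LG)w$ with $w=[\be_x+\be_\lambda;-\be_x]$ and $\|w\|^2\le3\|\be\|^2$. Since $I_2\otimes\LG$ commutes with $P$,
\[
2\tilde\bz^\top PB\be=2[a;b]^\top Pw\le2\sqrt{3S}\,\|\be\|\le\frac{S}{2K}+6K\|\be\|^2.
\]
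Subtract $2\tilde\bz^\top P\bF(\bz)\ge2S/K$ and use $S\ge\|\bF(\bz)\|^2$.
\end{proof}

The second lemma bounds the error by the \emph{current} residual. It therefore needs no prior estimate of the trajectory.

\begin{lemma}\label{lem:hold}
Suppose that Assumption 1, \eqref{eq:round} and \eqref{eq:T} hold, and let $v_k=\max_{J_k}\|\dot\bz\|$. Then, for every $t\in J_k$,
\begin{align}
v_k&\le\tfrac65\big(\|\bF(\bz(t))\|+K\varepsilon_k\big),\label{eq:speed}\\
\|\be(t)\|&\le\tfrac15\big(\|\bF(\bz(t))\|/K+6\varepsilon_k\big).\label{eq:error}
\end{align}
\end{lemma}

\begin{proof}
For $s,t\in J_k$ we have $\|\be(t)\|\le\varepsilon_k+Tv_k$ and, by \eqref{eq:flow},
\[
\dot\bz(s)=-\bF(\bz(t))+B\be(t)+\bG(\bz(t))-\bG(\bz(s)).
\]
Take norms and maximize over $s$ to get
\begin{align*}
v_k&\le\|\bF(\bz(t))\|+2\sigma_N(\varepsilon_k+Tv_k)+m_fTv_k\\
&\le\|\bF(\bz(t))\|+K\varepsilon_k+v_k/6.
\end{align*}
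This is \eqref{eq:speed}. Inserting it in $\|\be(t)\|\le\varepsilon_k+v_k/(6K)$ gives \eqref{eq:error}.
\end{proof}

We can now prove the main theorem of~\cite{chen}.

\begin{theorem}\label{thm:main}
Let Assumptions 1--3 hold, and choose the parameters by i)--iii). Then the quantizer never saturates, and there is $\bz_\infty\in Z^*$ with
\begin{equation}\label{eq:rate}
\|\bz(t)-\bz_\infty\|\le\frac{2A\gamma^T}{\eta}\,\gamma^{-t},\qquad t\ge0.
\end{equation}
In particular, all $x_i(t)$ tend to the same solution of \eqref{eq:problem} at rate $O(\gamma^{-t})$, where $\gamma=e^{\eta/2}$.
\end{theorem}

\begin{proof}
By \eqref{eq:L}, the quantizer is unsaturated at step $0$. Suppose that it is unsaturated at steps $0,\dots,k$, and consider times $t\in[0,(k+1)T]$.

\textbf{Step 1: Dissipation.} On $J_j$ with $j\le k$, squaring \eqref{eq:error} gives
\[
6K\|\be\|^2\le\frac{12}{25}\Big(\frac{\|\bF(\bz)\|^2}{K}+36K\varepsilon_j^2\Big)\le\frac{\|\bF(\bz)\|^2}{2K}+We^{-\eta t}.
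\]
By \eqref{eq:flow} and \eqref{eq:iss}, between sampling instants and for every $\bz^*\in Z^*$,
\begin{equation}\label{eq:key}
\frac{d}{dt}\|\bz-\bz^*\|_P^2\le-\frac1K\|\bF(\bz)\|^2+We^{-\eta t}.
\end{equation}

\textbf{Step 2: Decay.} Integrate \eqref{eq:key} with $\bz^*=\bz^\circ$. Since $\|\bz(0)\|+\|\bz^\circ\|\le M_0$,
\[
\|\bz(t)-\bz^\circ\|_P^2+\frac1K\int_0^t\|\bF(\bz(s))\|^2ds\le M_0^2+\frac W\eta\le R^2.
\]
The first term gives $\|\bz(t)\|\le M_0+\sqrt3R\le3R$. So $\|\bF(\bz)\|\ge\delta$ whenever the trajectory is outside $C$, and the second term shows that it spends total time at most $\tau$ there.

Let $V(t)=\min_{\bz^*\in Z^*}\|\bz(t)-\bz^*\|_P^2$, a Lipschitz function on our interval. If $\bz^*$ attains the minimum at time $t$, then $s\mapsto\|\bz(s)-\bz^*\|_P^2$ touches $V$ from above at $t$. Hence the right side of \eqref{eq:key} bounds $\dot V$ almost everywhere. When $\bz(t)\in C$, \eqref{eq:subreg} and $P\preceq I$ give $\mu V\le\|\bF(\bz)\|^2/K$. Writing $\chi(t)$ for the indicator of $\bz(t)\in C$, we obtain
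\[
\dot V\le-\mu\chi V+We^{-\eta t},\qquad\int_s^t\chi\ge t-s-\tau\quad(s\le t).
\]
The integrating factor $\exp(\mu\int_0^t\chi)$ now yields
\begin{align}
V(t)&\le e^{\mu\tau}\Big(M_0^2e^{-\mu t}+W\int_0^te^{-\mu(t-s)-\eta s}ds\Big)\nonumber\\
&\le e^{\mu\tau}\Big(M_0^2+\frac W{\mu-\eta}\Big)e^{-\eta t}\le e^{\mu\tau}R^2e^{-\eta t},\label{eq:decay}
\end{align}
because $\mu-\eta\ge(1-\beta)\eta$.

\textbf{Step 3: Nonsaturation.} Lemma~\ref{lem:square} gives $\|\bF(\bz)\|\le K\sqrt V$. Thus \eqref{eq:speed} and \eqref{eq:decay}, both at $t=kT$, give
\begin{equation}\label{eq:vk}
v_k\le A\gamma^{-kT}.
\end{equation}
By \eqref{eq:round} and \eqref{eq:L},
\[
\|\bz((k+1)T)-\bq_k\|_\infty\le\frac{l(k)}2+AT\gamma^{-kT}\le\frac{Ll(k+1)}2.
\]
This is \eqref{eq:unsat} at step $k+1$, and the induction is complete.

Consequently \eqref{eq:vk} holds for all $k$, and $\|\dot\bz(t)\|\le A\gamma^{T-t}$ almost everywhere. Integration over $[t,\infty)$ shows that $\bz$ has a limit $\bz_\infty$ satisfying \eqref{eq:rate}. This limit lies in $Z^*$ by \eqref{eq:decay}, and Remark~\ref{rem:kkt} gives the last assertion.
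\end{proof}

\begin{remark}
If \eqref{eq:subreg} holds on the ball $\|\bz\|\le3R$, then $\tau=0$. If also $l(0)=M_0/\sqrt{Nn}$, then $A/M_0$ depends only on $K,\eta,\beta,T$. The right side of \eqref{eq:L} is then at most $\sqrt{Nn}$ times a function of these four constants, whatever the initial state, which is the form of~\cite[(11)]{chen}.
\end{remark}

\begin{remark}
For any $C$ and fixed $l(0)$, the constant $A$ is nondecreasing in $T$, so the second entry in \eqref{eq:L} tends to $1$ as $T\to0$. Every integer $L\ge\max\{2,2M/l(0)\}$ is therefore admissible for small $T$. In particular, three levels suffice when $l(0)\ge M$.
\end{remark}

\subsection{Bandwidth Analysis}\label{sub:band}
As in~\cite{chen}, a gain $\alpha>0$ trades bandwidth against speed.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, multiply the right side of \eqref{eq:flow} by $\alpha$ and sample with period $T/\alpha$, keeping $l(k)$ and $L$. The agents converge at rate $O(\gamma_\alpha^{-t})$ with $\gamma_\alpha=e^{\alpha\eta/2}$, using
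\[
\mathcal B_\alpha=\frac{2\lceil\log_2(L+1)\rceil}{\eta T}\,\ln\gamma_\alpha
\]
bits per coordinate per unit time. Hence every positive bandwidth permits linear convergence.
\end{corollary}

\begin{proof}
The new trajectory is $t\mapsto\bz(\alpha t)$. Each coordinate requires $\lceil\log_2(L+1)\rceil$ bits every $T/\alpha$ time units, and $\alpha=2\ln\gamma_\alpha/\eta$.
\end{proof}

\section{Example}\label{sec:example}
Condition \eqref{eq:L} involves the set $C$ through $\tau$. We show that some such dependence is needed to prevent saturation.

Fix the graph and let $n=1$. For $0<\theta<1$, give every agent the Huber cost with derivative
\[
f_i'(x)=\max\{-\theta,\min\{x,\theta\}\}.
\]
Assumptions 1 and 3 hold with $m_{f_i}=M_1=M_2=1$. On $C=\{\bz:\|\bx\|_\infty<\theta\}$, the residual equals the linear map $\bz\mapsto[\bx;0]+B\bz$, whose kernel is $Z^*=\{[0;c1_N]:c\in\R\}$. So Assumption 2 holds with a constant $\kappa$ independent of $\theta$.

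Start from $x_i(0)=1$ and $\lambda_i(0)=0$, and fix any $T$, $l(0)$ and $L$. All agents send the same messages, so $B\bq_k=0$ and $x_i(t)=1-\theta t$ for $t\le1/\theta-1$. Take $\theta=1/(1+(k+1)T)$. If the quantizer is unsaturated up to step $k+1$, then \eqref{eq:unsat} and \eqref{eq:round} give
\[
\frac{T}{1+(k+1)T}=\theta T\le\frac{l(k)+Ll(k+1)}2\le Ll(0)\gamma^{-kT}.
\]
This fails for large $k$. Thus no choice of $T$, $l(0)$ and $L$ based only on the graph, the initial state and $\kappa,\beta,m_f,M_1,M_2$ prevents saturation for all problems satisfying Assumptions 1--3.

\section{Conclusion}\label{sec:conclusion}
We derived the linear convergence of the QDPD algorithm from the single inequality \eqref{eq:key}. That inequality uses only convexity, smoothness and the condition $6(m_f+6\sigma_N)T\le1$. Metric subregularity enters afterwards and turns dissipation of the residual into the rate $O(e^{-\eta t/2})$. The resulting bound on the speed gives both nonsaturation and convergence to a single minimizer.

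\section{Appendix}
The constants $\rho$ and $l(0)$ in~\cite[(9), (10)]{chen} contain, respectively, the square roots of
\begin{gather*}
\sigma_N\big(1-\kappa^2(\eta+4)(m_f+4\sigma_N)\big),\\
3-\kappa^2(3\eta+4)(m_f+6\sigma_N).
\end{gather*}
They stem from a positive term $4V/3$ in the Lyapunov estimate~\cite[(18)]{chen}, which has no counterpart in \eqref{eq:key}. The following fact is our reason for replacing these formulas.

\begin{prop}
Under Assumptions 1--3, if $f$ is nonconstant, then $\kappa^2m_f\ge1$. Both quantities above are then negative.
\end{prop}

\begin{proof}
Applied to two points of $Z^*$, \eqref{eq:square} gives $b=0$. Hence $\LG\bl$ is constant on $Z^*$. Let $v$ be a unit eigenvector of $\LG$ for $\sigma_N$, and let $\bz=\bz^\circ+s[0;v]$ with $s>0$ so small that $\bz\in C$. For every $\bz^*\in Z^*$,
\[
\sigma_N\|\bz-\bz^*\|\ge\|\LG(\bl-\bl^*)\|=s\sigma_N=\|\bF(\bz)\|.
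\]
So \eqref{eq:subreg} gives $\kappa\ge1/\sigma_N\ge1/N$.

Since $f$ is nonconstant, the nonempty closed set $X^*$ has a boundary point. Take $y\notin X^*$ so close to it that $\zeta(y)\in C$, which is possible because $\zeta$ is continuous. By \eqref{eq:subreg} and \eqref{eq:lift},
\begin{align*}
\sqrt N\,d(y,X^*)&\le d(\zeta(y),Z^*)\\
&\le\frac{\kappa\|\nabla f(y)\|}{\sqrt N}\le\frac{\kappa m_f}{\sqrt N}\,d(y,X^*).
\end{align*}
Thus $\kappa m_f\ge N$. Multiplying the two bounds proves the claim.
\end{proof}

\end{document}
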